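# On a Short Proof of the Capacity Theorem for Memoryless Finite-State Multiple-Access Channels with Asymmetric State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the capacity theorem of Como and Yüksel. The theorem concerns a two-user, finite-alphabet multiple-access channel with independent and identically distributed states. Each encoder observes the states causally through its own quantizer, and the receiver observes them exactly. The converse is obtained from one scalar recursion: the first letter of a code is already a memoryless policy, and, once the first state is fixed, the remaining letters form a shorter code. No auxiliary random variable, factorization lemma over state histories, or lemma on averages of rate regions is needed. Achievability is proved directly from Markov's inequality and the law of large numbers.

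## I. Introduction and Literature Review

When several users share a channel whose quality varies in time, the receiver can often measure the channel state, while each transmitter gets only a coarse report of it. Different transmitters may get different, correlated reports. Each may then use its past reports to guess what the other will send, and a converse theorem has to account for all such strategies.

Como and Yüksel [1] determined the capacity region of this multiple-access channel (MAC) under three assumptions. The states are independent and identically distributed (i.i.d.), the channel state information (CSI) at the encoders is causal and quantized, and the receiver knows the state. Their theorem says that time sharing among policies which use only the current CSI is optimal.

This paper gives a simpler proof of that theorem. Earlier converses examine a code at a general time, where the inputs depend on a whole history, and must show that a memoryless policy can be extracted there. We examine only the first letter, which has no history. In the language of stochastic control, we bound the value of a code by a one-step reward plus the average value of a shorter code. Induction does the rest.

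We briefly recall the literature. Shannon [2] introduced coding with causal CSI, and Ahlswede [3] and Liao [4] found the capacity region of the MAC without state. Reference [5] gives multi-letter formulas for MACs with CSI, and already implies the direct part of the theorem. Reference [6] gives a single-letter region when the encoders' observations are independent and known to the receiver. Reference [7] extends the method of [1] to non-causal CSI. Recently, [8] proved the equivalence of causal and non-causal CSI by reordering channel uses, in networks where all terminals observe the same state.

The closest works are [1] and the paper of Miretti, Kobayashi, Gesbert and de Kerret [9]. In [1], three rate bounds are expanded over all state histories, and a separate lemma factorizes the input law given each history. Theorem 2 of [9], which also allows a common message, has the simplest earlier converse known to us. It uses standard inequality chains and an auxiliary variable given which the input law factorizes. In the present model, both routes end with three averaged constraints, which must still be converted into membership of a convex hull. Remark 3 compares these steps with ours.

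The tools used here are classical. Weighted sum rates and corner points describe MAC regions in [10]. Subadditivity of weighted information sums is a known route to converses, as in [11], and subadditivity in the block length is applied to finite-state MACs in [12]. Our direct part applies the random-coding union bound [13] to Shannon's strategies [2]. The contribution is the first-letter recursion of Lemma 5 and the proof built on it.

Section II states the theorem. Sections III and IV prove achievability and the converse. Section V discusses extensions.

## II. Capacity of the i.i.d. Finite-State MAC with Asymmetric CSI

All alphabets are finite and logarithms are binary. We write $v_{[t]}=(v_1,\dots,v_t)$, and $h$ for the binary entropy function.

Transmitter $i\in\{a,b\}$ has a message $W_i\in\mathcal W_i$. At time $t$ it observes $V^{(i)}_t=q_i(S_t)$, where $q_i:\mathcal S\to\mathcal V_i$ is a fixed quantizer, and sends $X^{(i)}_t\in\mathcal X_i$. Put $W=(W_a,W_b)$ and $X_t=(X^{(a)}_t,X^{(b)}_t)$. The messages are uniform, independent of each other, and independent of the states. The states are i.i.d. with law $P(s)$, and the channel $P(y|s,x)$ is memoryless. That is,

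$$
\mathbb P\big(W=w,\,S_{[n]}=s_{[n]},\,Y_{[n]}=y_{[n]}\big)=\frac1{|\mathcal W_a||\mathcal W_b|}\prod_{t=1}^nP(s_t)P(y_t|s_t,x_t),\tag{1}
$$

where $x_t$ is the input pair produced by the encoders.

**Definition 1.** An *encoder pair* $\phi$ of length $n$ consists of maps $\phi^{(i)}_t:\mathcal W_i\times\mathcal V_i^t\to\mathcal X_i$, for $i\in\{a,b\}$ and $1\le t\le n$, with

$$X^{(i)}_t=\phi^{(i)}_t\big(W_i,V^{(i)}_{[t]}\big).$$

Together with a decoder $\hat W=\psi(S_{[n]},Y_{[n]})$, it forms an $(R,n,\varepsilon)$-*code* if $|\mathcal W_i|\ge2^{nR_i}$ for both $i$ and $\mathbb P(\hat W\ne W)\le\varepsilon$.

**Definition 2.** A pair $R\in\mathbb R_+^2$ is *achievable* if every $\varepsilon>0$ admits an $(R,n,\varepsilon)$-code of some length $n\ge1$. The closure of the set of such pairs is the *capacity region* $\mathcal C$.

**Definition 3.** A *memoryless policy* $\pi$ is a pair of kernels $\pi_i(x_i|v_i)$ from $\mathcal V_i$ to $\mathcal X_i$. It assigns to $S$, $X=(X_a,X_b)$ and $Y$ the law

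$$
\nu(s,x,y)=P(s)\,\pi_a(x_a|q_a(s))\,\pi_b(x_b|q_b(s))\,P(y|s,x).\tag{2}
$$

Its *rate region* $\mathcal R(\pi)$ is the set of $R\in\mathbb R_+^2$ with

$$
R_a\le I(X_a;Y|X_b,S),\qquad R_b\le I(X_b;Y|X_a,S),\qquad R_a+R_b\le I(X;Y|S).\tag{3}
$$

**Theorem 4** (Como and Yüksel [1]). *The capacity region of the channel (1) is the closed convex hull*

$$\mathcal K:=\overline{\operatorname{co}}\Big(\bigcup\nolimits_\pi\mathcal R(\pi)\Big).$$

In [1] the inequalities (3) are written as strict. Remark 1 shows that this gives the same set $\mathcal K$, except for degenerate channels on which it gives the empty set.

## III. Achievability of the Capacity Region

Fix $\pi$, $R\in\mathcal R(\pi)$ and $\gamma\in(0,1)$, and take $|\mathcal W_i|=\lceil2^{n\gamma R_i}\rceil$. Draw letters $U^{(i)}_t(w_i,v)$ from $\pi_i(\cdot|v)$, independently for all $i,t,w_i,v$. For the message pair $w$, the input at time $t$ is

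$$X_t(w):=\big(U^{(a)}_t(w_a,V^{(a)}_t),\,U^{(b)}_t(w_b,V^{(b)}_t)\big).$$

The decoder maximizes $L(w):=\prod_tP(Y_t|S_t,X_t(w))$. Averaged over the random code, the triples $(S_t,X_t,Y_t)$ are i.i.d. with law $\nu$.

For nonempty $J\subseteq\{a,b\}$, write the corresponding constraint in (3) as $R_J\le I_J$. Let $X_t^{(J^c)}$ denote the inputs of the users outside $J$. The number of pairs $w$ that differ from $W$ exactly in the coordinates $J$ is

$$N_J=\prod_{i\in J}\big(|\mathcal W_i|-1\big)\le2^{n\gamma R_J}.$$

Condition on $T:=(W,S_{[n]},X_{[n]},Y_{[n]})$. For such a pair $w$, the letters of the users $i\in J$ are still independent with laws $\pi_i(\cdot|V_t^{(i)})$, and the other letters are the transmitted ones. Hence $\mathbb E[L(w)|T]=\prod_t\nu(Y_t|S_t,X_t^{(J^c)})$, and Markov's inequality gives

$$
\mathbb P\big(L(w)\ge L(W)\,\big|\,T\big)\le2^{-Z_J},\qquad Z_J:=\sum_{t=1}^n\log\frac{P(Y_t|S_t,X_t)}{\nu(Y_t|S_t,X_t^{(J^c)})}.
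$$

By the union bound,

$$
\mathbb P(\hat W\ne W)\le\mathbb E\min\Big\{1,\sum\nolimits_JN_J2^{-Z_J}\Big\}.\tag{4}
$$

If $R_J=0$, then $N_J=0$. Otherwise $\gamma R_J<I_J$, while $Z_J/n\to I_J$ in probability by the law of large numbers. So (4) tends to zero, and there are deterministic $(\gamma R,n,\varepsilon_n)$-codes with $\varepsilon_n\to0$.

Now let $R=\sum_k\alpha_kR^k$ be a finite convex combination, with $\alpha_k>0$ and $R^k\in\mathcal R(\pi^k)$. Concatenate the codes for the pairs $\gamma R^k$, with lengths $\lceil\alpha_kn\rceil$. The result has length $n+O(1)$, at least $2^{n\gamma R_i}$ messages for user $i$, and vanishing error probability. Thus $\gamma^2R$ is achievable. Letting $\gamma\to1$ and taking closures gives $\mathcal K\subseteq\mathcal C$.

## IV. Converse to the Coding Theorem

Fix $\theta\in[0,1]$ and put $c_\theta:=\max_{r\in\mathcal K}(r_a+\theta r_b)$. For an encoder pair $\phi$ of length $n$, write $\mathbf S=S_{[n]}$ and $\mathbf Y=Y_{[n]}$, and define its *value*

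$$
\begin{aligned}
F(\phi)&:=I(W_a;\mathbf Y|\mathbf S,W_b)+\theta\,I(W_b;\mathbf Y|\mathbf S)\\
&\phantom{:}=\theta H(\mathbf Y|\mathbf S)+(1-\theta)H(\mathbf Y|\mathbf S,W_b)-H(\mathbf Y|\mathbf S,W).
\end{aligned}\tag{5}
$$

**Lemma 5.** *Every encoder pair $\phi$ of length $n$ satisfies $F(\phi)\le nc_\theta$.*

**Proof.** We use induction on $n$. For $n=0$ both sides vanish. For $n\ge1$, split $\mathbf Y=(Y_1,\mathbf Y')$. Then

$$
\begin{aligned}
H(\mathbf Y|\mathbf S)&\le H(Y_1|S_1)&&+\;H(\mathbf Y'|\mathbf S),\\
H(\mathbf Y|\mathbf S,W_b)&\le H(Y_1|S_1,X^{(b)}_1)&&+\;H(\mathbf Y'|\mathbf S,W_b),\\
H(\mathbf Y|\mathbf S,W)&=H(Y_1|S_1,X_1)&&+\;H(\mathbf Y'|\mathbf S,W).
\end{aligned}\tag{6}
$$

The inequalities hold because entropy is subadditive, conditioning does not increase it, and $X_1^{(b)}$ is a function of $(\mathbf S,W_b)$. The equality follows from (1). Add the three lines with weights $\theta$, $1-\theta$ and $-1$. The left side becomes $F(\phi)$, and it remains to bound the two columns on the right.

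*The first letter is a memoryless policy.* Since $W_a$, $W_b$ and $S_1$ are independent, $(S_1,X_1,Y_1)$ has the law (2), with $\pi_i(\cdot|v)$ the law of $\phi_1^{(i)}(W_i,v)$. The first column therefore adds up to $r_a+\theta r_b$, where, under this policy,

$$r:=\big(I(X_a;Y|X_b,S),\;I(X_b;Y|S)\big).$$

This point lies in $\mathcal R(\pi)$, because $r_a+r_b=I(X;Y|S)$ and $r_b\le I(X_b;X_a,Y|S)=I(X_b;Y|X_a,S)$. So the first column contributes at most $c_\theta$.

*The other letters form a shorter encoder pair.* Let $\phi^s$ be the pair of length $n-1$ obtained from $\phi^{(i)}_2,\dots,\phi^{(i)}_n$ by fixing encoder $i$'s first observation at $q_i(s)$. Given $S_1=s$, the variables $(W,S_2,\dots,S_n,\mathbf Y')$ have the law (1) for $\phi^s$. So the second column adds up to $\sum_sP(s)F(\phi^s)$.

Together with the induction hypothesis, this gives

$$
F(\phi)\le c_\theta+\sum_sP(s)F(\phi^s)\le c_\theta+(n-1)c_\theta.\tag{7}
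$$

∎

Let $R$ be achievable, and take an $(R,n,\varepsilon)$-code with $\varepsilon<1/2$. Fano's inequality gives $H(W_i|\mathbf S,\mathbf Y)\le h(\varepsilon)+\varepsilon\log|\mathcal W_i|$ for each $i$. By Lemma 5 and the first line of (5),

$$
nc_\theta\ge F(\phi)\ge(1-\varepsilon)\big(\log|\mathcal W_a|+\theta\log|\mathcal W_b|\big)-2h(\varepsilon).
$$

Hence $(1-\varepsilon)(R_a+\theta R_b)\le c_\theta+2h(\varepsilon)$, and letting $\varepsilon\to0$ gives $R_a+\theta R_b\le c_\theta$. The same holds with the users exchanged. By scaling,

$$
\lambda\cdot R\le\max_{r\in\mathcal K}\lambda\cdot r\qquad\text{for all }\lambda\in\mathbb R_+^2.\tag{8}
$$

This extends to all $\lambda\in\mathbb R^2$. Replacing the negative entries of $\lambda$ by zero cannot decrease the left side. It leaves the right side unchanged, since $\mathcal K\subseteq\mathbb R_+^2$ is, like each $\mathcal R(\pi)$, closed under setting a coordinate to zero. Thus no line strictly separates $R$ from the compact convex set $\mathcal K$, so $R\in\mathcal K$. Taking closures gives $\mathcal C\subseteq\mathcal K$, and Theorem 4 is proved. ∎

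**Remark 1** (strict inequalities). Let $\mathcal R^\circ(\pi)$ be defined by (3) with strict inequalities, and suppose that $\mathcal R^\circ(\pi^0)\ne\emptyset$ for some $\pi^0$. Given $\pi$ and $\delta\in(0,1)$, put $\tilde\pi_i=(1-\delta)\pi_i+\delta\pi_i^0$. Each $I_J$ is nonnegative and concave in each of the two kernels separately, so

$$I_J(\tilde\pi)\ge(1-\delta)^2I_J(\pi)+\delta^2I_J(\pi^0)>(1-\delta)^2I_J(\pi).$$

Hence $(1-\delta)^2\mathcal R(\pi)\subseteq\mathcal R^\circ(\tilde\pi)$, and letting $\delta\to0$ gives $\mathcal K=\overline{\operatorname{co}}\bigcup_\pi\mathcal R^\circ(\pi)$. If instead every $\mathcal R^\circ(\pi)$ is empty, as when $|\mathcal X_b|=1$, the theorem must be read with weak inequalities, because $(0,0)$ is always achievable. ⋄

**Remark 2** (use of the hypotheses). The second column of (6) keeps $S_1$ in the conditioning and drops $Y_1$. Keeping $S_1$ is possible because the receiver knows the state, and it turns both encoders' first observations into constants. Dropping $Y_1$ leaves the messages independent. Since the states are i.i.d., the shorter pair faces the same channel as the original one. ⋄

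**Remark 3** (comparison with earlier proofs). Three steps of the earlier routes to Theorem 4 are no longer needed.

1. *Constructing a mixing variable.* This is the weighted family of state histories in [1, Lemma 5], and the auxiliary variable in [9]. Here the three rate bounds over that variable are replaced by the single recursion (7).
2. *Factorizing the input law given that variable*, as in [1, Lemma 6]. Here (2) is needed only at time one, where it restates the independence of $W_a$, $W_b$ and $S_1$.
3. *Showing that a point which obeys averaged constraints is an average of points which obey the individual ones.* This property of MAC regions [14, Sect. 15.3] is left implicit in [1]. Here only real numbers are averaged, and (8) identifies the region.

Unrolling (7) would recover the history-indexed policies of [1], and the insight that past states act only as time sharing belongs to that paper. The induction makes it unnecessary to construct or analyze those policies. ⋄

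## V. Extensions and Concluding Remarks

For i.i.d. states known to the receiver, the converse with asymmetric quantized CSI has been reduced to the three relations (6), Fano's inequality and a separating line.

The same argument recovers the non-causal result of [7] for this model. Suppose that $X^{(i)}_t$ may depend on all of $V^{(i)}_{[n]}$, and keep $S_2,\dots,S_n$ in the conditioning of the first column of (6). For each value of these states the first letter is a memoryless policy, so that column still contributes at most $c_\theta$. Fixing $S_1$ leaves a non-causal encoder pair of length $n-1$. Hence (7) holds, and the capacity region is again $\mathcal K$.

For Markov states independent of the messages, the relations (6) remain true. However, fixing $S_1$ then changes the law of the next state, so the shorter pair faces a different state process. The induction does not close with the same constant, and we claim no capacity formula in that case.
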